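\documentclass{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\Large A Short Existence Proof for\\ Fragmented Obedient Equilibria in Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Anastasopoulos introduced fragmented obedient equilibrium (FOE) for mediators that recommend routes to fixed nonatomic populations on a network with continuous, nonnegative, nondecreasing latencies. They proved that an FOE exists if the obedient policy correspondences are lower hemicontinuous. We give a short proof of this theorem from Nash's theorem for finite games. Each mediator is paired with an auditor who fines it for violations of obedience, and an FOE is obtained in the limit of large fines. The proof needs neither Berge's maximum theorem nor a fixed-point theorem for correspondences. With one further lemma, it also shows that lower hemicontinuity is unnecessary: in the same model, an FOE exists at every obedience tolerance $\epsilon\geq0$. A two-route example shows that lower hemicontinuity can fail.
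\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that every navigation platform in a city is watched by an auditor. The auditor names two routes and collects a fine proportional to the time, beyond a tolerance, that the drivers sent along the first would each have saved on the second. Platforms may recommend whatever they like, provided they pay. If the fines are large, will the platforms settle on recommendations that drivers accept and that no platform can improve upon?

Such an outcome is the fragmented obedient equilibrium (FOE) of \citet{wang2026}. Its existence is not an immediate instance of Nash's theorem, because the recommendations that one platform's drivers accept depend on the traffic sent by the others. Auditors move this dependence out of the strategy sets and into the payoffs. In this paper, we use them to derive existence of FOE from existence of equilibrium in ordinary finite games.

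\subsection{Related work}

The existence proof of \citet[Theorem~1 and Appendix~B]{wang2026}, the only earlier one we know of, follows the pattern of the social equilibrium theorem of \citet{debreu1952}. It embeds the policy spaces in a locally convex space of signed measures. It then shows that the obedient policy correspondences are upper hemicontinuous with nonempty compact convex values, using the theorems of Berge and Kakutani for nonemptiness. Under an assumption of lower hemicontinuity, a second application of Berge's theorem and the Kakutani--Fan--Glicksberg theorem complete the argument.

Our proof combines two known ideas with the usual approximation of a continuous game by finite ones. The first is to replace constraints by growing penalties \citep{facchinei2010}. For games with scalar strategies, \citet[Corollary~1]{reulke2026} show that a feasible limit of penalized equilibria is a generalized Nash equilibrium when the constraints are lower hemicontinuous. Our final passage to the limit is the same argument. The second idea comes from the elementary existence proofs for correlated equilibrium of \citet{hart1989} and \citet{nau1990}. From them we take the opponent who names a pair of actions, and the balanced distribution that neutralizes that opponent.

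Without lower hemicontinuity, existence must depend on the structure of the model. \citet{myerson1982} gives an example in which competing principals, each optimizing over its incentive-compatible mechanisms, have no equilibrium. The structure we use is the potential of \citet{beckmann1956}, together with the classical monotonicity argument for uniqueness of equilibrium latencies. \citet{koessler2025} use potentials to prove uniqueness of equilibrium payoffs for nonatomic players who respond to signals. We add a switching cost to this kind of response and treat the resulting choices as new recommendations, as in the revelation principle \citep{myerson1982}.

\subsection{Contributions and illustration}

We prove the existence theorem of \citet{wang2026} under its original hypotheses (Theorem~\ref{thm:main}). The proof consists of one inequality, tested against two deviations. It cites only Nash's theorem for finite games, the existence of stationary distributions of finite Markov chains, and two textbook facts about weak convergence that the original proof also uses.

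We then remove the lower-hemicontinuity assumption, whose role those authors list among their remaining questions (Theorem~\ref{thm:general}). This takes one additional lemma, which uses the model's standing condition that latencies are nondecreasing. The lemma is not needed for Theorem~\ref{thm:main}. A two-route network illustrates that the assumption can fail at any given tolerance.

\section{Model}\label{sec:model}

We recall the model of \citet{wang2026}.

\subsection{Network}

A finite directed network has edge set $E$ and a nonempty finite set $\cR$ of routes from one origin to one destination. The latency $c_e:\mathbb R_+\to\mathbb R_+$ of each edge is continuous and nondecreasing. A route flow $f\in\mathbb R_+^{\cR}$ determines edge loads and route costs
\[
  F_e=\sum_{r\ni e}f_r,\qquad C_r(f)=\sum_{e\in r}c_e(F_e).
\]
We write $C(f)=(C_r(f))_{r\in\cR}$.

\subsection{Mediators, Policies, and Objectives}

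Mediator $k\in[K]=\{1,\dots,K\}$ advises a population of mass $s_k>0$. Its group flows form the simplex $\cF_k=\{g\in\mathbb R_+^{\cR}:\sum_r g_r=s_k\}$, and its policies form the set $\Delta(\cF_k)$ of Borel probability measures on $\cF_k$. Convergence of policies always means weak convergence.

Under a profile $\tau=(\tau_k,\tau_{-k})$, the group flows $f^{(k)}\sim\tau_k$ are independent, and the aggregate flow is $f=\sum_k f^{(k)}$. The cost of mediator $k$ is
\[
  J_k(\tau)=\E_\tau\bigl[f^{(k)}\cdot C(f)\bigr]\geq0.
\]

\subsection{Obedience}

Fix a tolerance $\epsilon\geq0$. Put $\epsilon_{rq}=\epsilon$ for $r\neq q$ and $\epsilon_{rr}=0$, and define
\[
  G_k^{rq}(\tau)=\E_\tau\bigl[f_r^{(k)}\bigl(C_r(f)-C_q(f)-\epsilon_{rq}\bigr)\bigr],
  \qquad
  V_k(\tau)=\max_{r,q\in\cR}G_k^{rq}(\tau).
\]

\begin{definition}[$\epsilon$-obedience]
The set $\cO_k^\epsilon(\tau_{-k})$ of policies that are \emph{obedient} against $\tau_{-k}$ consists of all $\sigma\in\Delta(\cF_k)$ with $G_k^{rq}(\sigma,\tau_{-k})\leq0$ for all $r,q\in\cR$.
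\end{definition}

In words, a user told to take $r$ expects to save at most $\epsilon$ by taking $q$. \citet{wang2026} write $\epsilon$ in place of $\epsilon_{rq}$. This defines the same set, since the inequalities with $r=q$ hold trivially in both versions. With our convention $G_k^{rr}=0$, so $V_k(\tau)\geq0$, with equality exactly when $\tau_k\in\cO_k^\epsilon(\tau_{-k})$.

\subsection{Fragmented Obedient Equilibrium (FOE)}

\begin{definition}[Fragmented obedient equilibrium]
A profile $\tau^\star$ is an \emph{FOE at tolerance $\epsilon$} if, for every $k$, we have $\tau_k^\star\in\cO_k^\epsilon(\tau_{-k}^\star)$ and
\[
  J_k(\tau^\star)\leq J_k(\sigma,\tau_{-k}^\star)
  \qquad\text{for all }\sigma\in\cO_k^\epsilon(\tau_{-k}^\star).
\]
\end{definition}

\section{Existence of FOE}\label{sec:existence}

The argument runs as follows. We give each mediator an auditor who imposes fines at rate $n$, restrict flows to a fine grid, and take a Nash equilibrium. However its auditor randomizes, a mediator has a flow that makes the expected fine nonpositive. Equilibrium violations of obedience are therefore $O(1/n)$, and every limit of these equilibria is obedient. Obedient deviations also incur no positive expected fine, and the following assumption carries this comparison to the limit.

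\begin{assumption}[Lower hemicontinuity]\label{ass:lhc}
For every $k$, every convergent sequence $\tau_{-k}^n\to\tau_{-k}$, and every $\sigma\in\cO_k^\epsilon(\tau_{-k})$, there are policies $\sigma^n\in\cO_k^\epsilon(\tau_{-k}^n)$ with $\sigma^n\to\sigma$.
\end{assumption}

\begin{theorem}[Wang and Anastasopoulos]\label{thm:main}
In the model of Section~\ref{sec:model}, let $\epsilon\geq0$ and suppose that Assumption~\ref{ass:lhc} holds. Then an FOE at tolerance $\epsilon$ exists.
\end{theorem}

Appendix~\ref{app:main} contains the complete proof.

\section{Existence without Lower Hemicontinuity}\label{sec:general}

\subsection{Rerouting an Obedient Policy}

Assumption~\ref{ass:lhc} enters only at the end of the proof. There, it does not matter that the policies $\sigma^n$ approach $\sigma$. It is enough that they cost no more than $\sigma$ in the limit. Policies with this weaker property always exist.

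\begin{lemma}[Rerouting]\label{lem:reroute}
In the model of Section~\ref{sec:model}, let $\tau_{-k}^n\to\tau_{-k}$ and $\sigma\in\cO_k^\epsilon(\tau_{-k})$. Then there are policies $\sigma^n\in\cO_k^\epsilon(\tau_{-k}^n)$ with
\[
  \liminf_{n\to\infty}J_k(\sigma^n,\tau_{-k}^n)\leq J_k(\sigma,\tau_{-k}).
\]
\end{lemma}

To construct $\sigma^n$, the mediator draws recommendations from $\sigma$, computes where its users would go if changing routes cost them $\epsilon$, and recommends those routes. In the limit, this rerouting changes no latency, and the users who move do not lose in expectation.

\begin{theorem}[Existence without lower hemicontinuity]\label{thm:general}
In the model of Section~\ref{sec:model}, an FOE exists at every tolerance $\epsilon\geq0$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:general}.

\subsection{Illustration on a Two-Route Network}

Theorem~\ref{thm:general} covers instances that Theorem~\ref{thm:main} does not. Given $\epsilon\geq0$, take $K=2$, $s_1=s_2=1$, and two parallel routes with
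\[
  C_1(f)=0,\qquad C_2(f)=\epsilon+\max\{f_2-1,0\}.
\]
Writing $\delta_g$ for the point mass at $g$, let
\[
  \tau_2^n=\bigl(1-\tfrac1n\bigr)\delta_{(1,0)}+\tfrac1n\delta_{(0,1)}
  \longrightarrow\tau_2=\delta_{(1,0)}.
\]
The policy $\delta_{(0,1)}$ of mediator~1 is obedient against $\tau_2$, because route~2 then costs exactly $\epsilon$. On the other hand, every policy $\sigma$ satisfies $G_1^{21}(\sigma,\tau_2^n)=\frac1n\E_\sigma[(f_2^{(1)})^2]$. Hence only $\delta_{(1,0)}$ can be obedient against $\tau_2^n$, and Assumption~\ref{ass:lhc} fails.

\section{Discussion}

The two theorems use different parts of the model. The proof of Theorem~\ref{thm:main} needs only continuous nonnegative route costs. Additivity over edges and monotonicity of latencies are used only in Lemma~\ref{lem:reroute}.

\citet{wang2026} also give a moment reformulation for affine latencies and, for at most four routes, a semidefinite program for best responses. We do not reprove these separate results. Combined with their reformulation, Theorem~\ref{thm:general} shows that under affine latencies a moment-space equilibrium and a finitely supported FOE always exist. Our proofs pass to subsequences, and they leave open whether the damped best-response procedure of that paper converges.

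\section{Conclusion}

Fining violations of obedience reduces the existence theorem for FOE to Nash's theorem for finite games and a limit. For continuous, nonnegative, nondecreasing latencies, letting users reroute at a switching cost then replaces the lower-hemicontinuity assumption.

\appendix

\section{Proof of the Existence Theorem}\label{app:main}

We use the following standard facts.
\begin{itemize}
\item[(N)] Every game with finitely many players and actions has a Nash equilibrium in mixed strategies \citep{nash1951}.
\item[(S)] Every finite Markov chain has a stationary distribution.
\item[(W)] On compact metric spaces, every sequence of Borel probability measures has a weakly convergent subsequence, and finite products of weakly convergent sequences converge weakly to the product of the limits \citep[Theorems~5.1 and~2.8]{billingsley1999}.
\end{itemize}
The integrands defining $J_k$ and $G_k^{rq}$ are continuous on the compact set $\prod_\ell\cF_\ell$. By (W), the functions $J_k$ and $V_k$ are therefore continuous along convergent sequences of profiles.

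\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{A finite game.} Fix $n\geq1$ and consider a simultaneous game with $2K$ players. Mediator $k$ picks a flow $f^{(k)}\in\cF_k$. Auditor $k$ picks a pair $(r,q)\in\cR^2$ and receives the possibly negative fine
\[
  n\,f_r^{(k)}\bigl(C_r(f)-C_q(f)-\epsilon_{rq}\bigr).
\]
The loss of mediator $k$ is $f^{(k)}\cdot C(f)$ plus this fine. By uniform continuity, there is a finite set $X_k\subseteq\cF_k$ such that every flow in $\cF_k$ has a substitute in $X_k$ that changes this loss by at most $1/n$, whatever the other players do. Restrict each mediator to $X_k$, and take an equilibrium by (N). Let $\tau^n$ be the mediators' profile.

Fix $k$, and let $\alpha=(\alpha_{rq})$ be the mixed strategy of auditor $k$. Since the auditor best responds, the expected fine is $nV_k(\tau^n)$. Since the mediator best responds within $X_k$, no flow in $\cF_k$ lowers its expected loss by more than $1/n$. Integrating over that flow gives, for every $\sigma\in\Delta(\cF_k)$,
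\begin{equation}\label{eq:key}
  J_k(\tau^n)+nV_k(\tau^n)
  \leq J_k(\sigma,\tau_{-k}^n)+n\sum_{r,q}\alpha_{rq}G_k^{rq}(\sigma,\tau_{-k}^n)+\frac1n .
\end{equation}

\textit{Obedience.} Consider the Markov chain on $\cR$ that moves from $r$ to $q\neq r$ with probability $\alpha_{rq}$ and otherwise stays at $r$. By (S), let $z\in\cF_k$ be $s_k$ times a stationary distribution. Outflow equals inflow at each route, so for every $f$,
\[
  \sum_{r,q}\alpha_{rq}z_r\bigl(C_r(f)-C_q(f)\bigr)
  =\sum_r C_r(f)\sum_q\bigl(z_r\alpha_{rq}-z_q\alpha_{qr}\bigr)=0.
\]
As $\epsilon_{rq}\geq0$, the sum in \eqref{eq:key} is nonpositive for $\sigma=\delta_z$. Let $M$ be the maximum of $f^{(k)}\cdot C(f)$ over all mediators and flow profiles. Then $0\leq J_k\leq M$, and \eqref{eq:key} gives $V_k(\tau^n)\leq(M+1)/n$. By (W), pass to a subsequence along which $\tau^n\to\tau^\star$. Then $V_k(\tau^\star)=0$, that is, $\tau_k^\star\in\cO_k^\epsilon(\tau_{-k}^\star)$, for every $k$.

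\textit{Optimality.} The sum in \eqref{eq:key} is also nonpositive for every obedient policy. Since $V_k\geq0$,
\begin{equation}\label{eq:compare}
  J_k(\tau^n)\leq J_k(\sigma^n,\tau_{-k}^n)+\frac1n
  \qquad\text{whenever }\sigma^n\in\cO_k^\epsilon(\tau_{-k}^n).
\end{equation}
Given $\sigma\in\cO_k^\epsilon(\tau_{-k}^\star)$, Assumption~\ref{ass:lhc} supplies such policies with $\sigma^n\to\sigma$. In the limit, $J_k(\tau^\star)\leq J_k(\sigma,\tau_{-k}^\star)$. Thus $\tau^\star$ is an FOE.
\end{proof}

\section{Proofs for Existence without Lower Hemicontinuity}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:reroute}]
Let $g\sim\sigma$ be a row vector, and let $h=\sum_{\ell\neq k}f^{(\ell)}$ be the rival flow, independent of $g$. Write $\E_n$ and $\E$ for expectation when the rivals use $\tau_{-k}^n$ and $\tau_{-k}$, respectively. If $P$ is a row-stochastic matrix indexed by $\cR$, then $gP\in\cF_k$ is the flow obtained by sending a fraction $P_{rp}$ of the users on $r$ to $p$.

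\textit{Construction.} The Beckmann potential $B(f)=\sum_e\int_0^{F_e}c_e(w)\,dw$ has continuous gradient $C(f)$. On the compact set of row-stochastic matrices, let $P^n$ minimize the continuous function
\[
  P\longmapsto\E_n\Bigl[B(gP+h)+\sum_{r,p}g_rP_{rp}\epsilon_{rp}\Bigr].
\]
Let $\sigma^n$ be the law of $gP^n$, and put $f^n=gP^n+h$. Moving a fraction $t\in[0,1]$ of the entry $P^n_{rp}$ to position $(r,q)$ cannot lower the function. We may differentiate at $t=0$ under the expectation, because the derivative of the integrand is bounded. This gives
\begin{equation}\label{eq:foc}
  \E_n\Bigl[g_rP^n_{rp}\bigl(C_p(f^n)+\epsilon_{rp}-C_q(f^n)-\epsilon_{rq}\bigr)\Bigr]\leq0,
  \qquad r,p,q\in\cR.
\end{equation}

\textit{Obedience.} We have $\epsilon_{rp}-\epsilon_{rq}\geq-\epsilon_{pq}$ and $\sum_r g_rP^n_{rp}=(gP^n)_p$. Summing \eqref{eq:foc} over $r$ therefore gives $G_k^{pq}(\sigma^n,\tau_{-k}^n)\leq0$ for all $p,q$. Hence $\sigma^n\in\cO_k^\epsilon(\tau_{-k}^n)$.

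\textit{Cost.} Pass to a subsequence along which $P^n\to P$, and put
\[
  f=g+h,\qquad f'=gP+h,\qquad
  \kappa=\E\Bigl[\sum_{r,p}g_rP_{rp}\epsilon_{rp}\Bigr]\geq0.
\]
Apply (W) to the product of $\delta_{P^n}$, $\sigma$, and the rival policies. It shows that \eqref{eq:foc} holds with $\E,P,f'$ in place of $\E_n,P^n,f^n$, and that
\[
  J_k(\sigma^n,\tau_{-k}^n)\longrightarrow\E\bigl[(gP)\cdot C(f')\bigr].
\]
For every vector $v$, we have $(f-f')\cdot v=\sum_{r,p}g_rP_{rp}(v_r-v_p)$. Consequently,
\begin{equation}\label{eq:sandwich}
  \E\bigl[(f-f')\cdot C(f)\bigr]\leq\kappa\leq\E\bigl[(f-f')\cdot C(f')\bigr].
\end{equation}
The first inequality is $\sum_{r,p}P_{rp}G_k^{rp}(\sigma,\tau_{-k})\leq0$, which holds because $\sigma$ is obedient. The second is the limit of \eqref{eq:foc} with $q=r$, summed over $r$ and $p$.

Let $F_e$ and $F_e'$ be the edge loads of $f$ and $f'$. By \eqref{eq:sandwich}, the random variable
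\[
  (f-f')\cdot\bigl(C(f)-C(f')\bigr)=\sum_e(F_e-F_e')\bigl(c_e(F_e)-c_e(F_e')\bigr)
\]
has nonpositive expectation. Each summand is nonnegative because $c_e$ is nondecreasing, so each vanishes almost surely. Whichever factor vanishes, $c_e(F_e)=c_e(F_e')$. Hence $C(f)=C(f')$ almost surely, and \eqref{eq:sandwich} gives
\[
  J_k(\sigma,\tau_{-k})-\E\bigl[(gP)\cdot C(f')\bigr]
  =\E\bigl[(f-f')\cdot C(f')\bigr]\geq\kappa\geq0.
\]
Along our subsequence, $J_k(\sigma^n,\tau_{-k}^n)$ thus converges to a value at most $J_k(\sigma,\tau_{-k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The proof of Theorem~\ref{thm:main} does not use Assumption~\ref{ass:lhc} until after \eqref{eq:compare}. It therefore provides profiles $\tau^n\to\tau^\star$ that satisfy \eqref{eq:compare}, with $\tau_k^\star\in\cO_k^\epsilon(\tau_{-k}^\star)$ for every $k$. Given $\sigma\in\cO_k^\epsilon(\tau_{-k}^\star)$, take $\sigma^n$ from Lemma~\ref{lem:reroute}. Then
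\[
  J_k(\tau^\star)=\lim_n J_k(\tau^n)
  \leq\liminf_n J_k(\sigma^n,\tau_{-k}^n)
  \leq J_k(\sigma,\tau_{-k}^\star),
\]
so $\tau^\star$ is an FOE.
\end{proof}

\end{document}
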